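# A Short Proof of Convergence of the Suitable Affine Subspace Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nurminskii's theorem on the finite and globally linear convergence of the affine subspace method (Wolfe's algorithm) for a simplex is derived from the fact that the shadow of a ball is convex. The argument shows that every iteration that moves the current point does at least as well as an exact line search toward the entering vertex. All iterations move the point if vertices of zero weight are removed from the bases. The original proof assumes tacitly that there are no such vertices, and an example shows that some such condition is needed for the rate estimate. Finite convergence holds without it.

**Keywords:** minimum-norm element, simplex, Wolfe's algorithm, linear convergence.

## 1. INTRODUCTION

The affine subspace method (ASM) finds the point $z^*$ of a simplex nearest to the origin by projecting onto the affine hulls of its faces. Nurminskii's theorem [1, Theorem 1] states that the method is finite and that each iteration multiplies the error $\|z^k\|-\|z^*\|$ by at most a fixed $\rho<1$. Apart from the treatment of zero weights, the method is that of Wolfe [2]. He obtained finiteness from the strict decrease of the norm and the finite number of bases, and we retain this counting argument. The number of iterations can be exponential [3, 4].

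The difficulty lies in the inner iteration, which deletes vertices from the basis. First, its initial step must be shown to have positive length. The sketches of Wolfe's argument in [3, 5] take this for granted. In [1] it occupies most of the proof and requires two cases and a series of scalar product identities. The analogous sign property for nonnegative least squares is obtained by matrix algebra in [6, Ch. 23].

Second, the initial step can be arbitrarily short, so a quantitative estimate needs a further argument. Chakrabarty, Jain, and Kothari [5] estimate the iterations with at most one deletion step, and describe the others as out of their reach. Lacoste-Julien and Jaggi [7, Theorem 1] give a linear rate for the iterations that are not "drop steps" and then count the rest. One can also modify the method by putting a line search before the inner iteration, as in [8] and in [9], where this device is attributed to Betke.

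The purpose of this paper is to settle both points for the unmodified method by one short induction. We place a light at the entering vertex and observe that the inner iterates never leave the shadow of a certain ball. This replaces the case analysis, the orthogonality identities, the step length estimate, and the separate rate calculation of [1]. Even the monotonicity of the inner iterates is not needed. The conclusion is also stronger: the new point is no farther from the origin than the segment joining the old point to the entering vertex. We have not found this bound for the unmodified method in the literature.

## 2. BASIC CONCEPTS AND NOTATIONS

We follow the notation of [1]. Let $x^1,\dots,x^N$ be affinely independent points of a Euclidean space $\mathbb E$ with scalar product $xy$, and let $X=\operatorname{co}\{x^1,\dots,x^N\}$. The problem is to find $z^*\in X$ with

$$\|z^*\|=\min_{z\in X}\|z\|. \tag{1}$$

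The barycentric coordinates of a point of $\operatorname{aff}X$ are called its *weights*. A *subsimplex* is a set $S=\operatorname{co}\{x^i,\ i\in I\}$ with $I\neq\emptyset$. Its relative interior $\operatorname{ri}S$ consists of its points with positive weights at all $x^i$, $i\in I$. The point $z$ of $\operatorname{aff}S$ nearest to the origin satisfies

$$zv=\|z\|^2\quad\text{for all } v\in\operatorname{aff}S. \tag{2}$$

**Definition 1.** The set $I$ is a *suitable basis* if this point $z$ belongs to $S$.

**Definition 2.** The *shadow* of a convex set $B$ lit from a point $x$ is

$$K=\{w\in\mathbb E:\ [x,w]\cap B\ne\emptyset\}.$$

The shadow contains $B$ and is convex. Indeed, if $x\in B$, then $K=\mathbb E$. Otherwise $K$ consists of the points $x+t(b-x)$ with $b\in B$ and $t\ge1$. A convex combination of the points given by $(t,b)$ and $(t',b')$ has the same form, with a factor between $t$ and $t'$ and a point of $[b,b']$.

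## 3. THE AFFINE SUBSPACE METHOD

The method starts from any suitable basis $I_0$, for instance a singleton. Iteration $k=0,1,\dots$ runs as follows.

**Step 1.** Put $S_k=\operatorname{co}\{x^i,\ i\in I_k\}$ and $H_k=\operatorname{aff}S_k$. Let $z^k\in S_k$ be the point of $H_k$ nearest to the origin.

**Step 2.** Stop if $z^kx^i\ge\|z^k\|^2$ for all $i$. In this case $\|z^k\|\|v\|\ge z^kv\ge\|z^k\|^2$ for all $v\in X$, so $z^k=z^*$.

**Step 3.** Otherwise take any $i_k$ with

$$z^k(x^{i_k}-z^k)<0. \tag{3}$$

By (2), $i_k\notin I_k$. Put $J_0=I_k\cup\{i_k\}$ and $w^0=z^k$.

**Step 4** (*inner iteration*). For $s=0,1,\dots$ do the following.

(a) Put $T_s=\operatorname{co}\{x^i,\ i\in J_s\}$ and $G_s=\operatorname{aff}T_s$. Let $y^s$ be the point of $G_s$ nearest to the origin.

(b) If $y^s\in T_s$, end iteration $k$ with $I_{k+1}=J_s$, so that $z^{k+1}=y^s$.

(c) Otherwise take the largest $\mu_s\in[0,1)$ for which

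$$w^{s+1}=(1-\mu_s)w^s+\mu_sy^s \tag{4}$$

lies in $T_s$. Let $J_{s+1}$ index the positive weights of $w^{s+1}$.

The inner iteration is finite because $J_{s+1}\subsetneq J_s$.

**Remark 1.** By (4), $\mu_s>0$ if every vertex of $T_s$ has positive weight in $w^s$ or in $y^s$. This is always so for $s\ge1$, since then $w^s\in\operatorname{ri}T_s$.

Call iteration $k$ *idle* if Step 4(c) is executed with $\mu_0=0$. Then $w^1=z^k\in T_1\subset H_k$, so $y^1=z^k$ and $z^{k+1}=z^k\in\operatorname{ri}S_{k+1}$. Thus an idle iteration only removes the vertices of zero weight from the basis.

## 4. CONVERGENCE OF THE AFFINE SUBSPACE METHOD

**Theorem 1.** *There is $\rho\in[0,1)$, depending only on $X$, such that the following holds for every suitable $I_0$ and every choice of indices in Step 3.*

(i) *The method stops after finitely many iterations $k=0,\dots,\bar k$, with $z^{\bar k+1}=z^*$ (here $\bar k=-1$ if $z^0=z^*$).*

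(ii) *Every iteration that is not idle satisfies*

$$\|z^{k+1}\|\le\min_{v\in[z^k,\,x^{i_k}]}\|v\|\le\rho\|z^k\| \tag{5}$$

*and*

$$\|z^{k+1}\|-\|z^*\|\le\rho\,(\|z^k\|-\|z^*\|). \tag{6}$$

*Inequality (6) is strict if $z^*\ne0$.*

(iii) *Iteration $k$ is not idle if $z^k\in\operatorname{ri}S_k$.*

**Proof.** Fix an iteration and write $z=z^k$, $x=x^{i_k}$. Let $B$ be the smallest closed ball centered at the origin that meets $[z,x]$, let $r$ be its radius, and let $K$ be its shadow lit from $x$.

By (3), the norm decreases as we leave $z$ toward $x$, so $r<\|z\|$. Hence the convex set $B\cap G_0$ misses the hyperplane $H_k$ of $G_0$. Since it meets $[z,x]$, it lies on the same side of $H_k$ as $x$. In other words,

$$\text{every point of } B\cap G_0 \text{ has positive weight at } x. \tag{7}$$

In particular, this applies to $y^0$, which lies in $B$ because $G_0$ meets $B$. Remark 1 now gives (iii).

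Suppose the iteration is not idle, so that every $\mu_s$ is positive. We claim that, throughout the inner iteration,

$$x\in T_s\quad\text{and}\quad w^s\in K. \tag{8}$$

This is true for $s=0$. If it is true for $s$, then $G_s$ contains the segment $[x,w^s]$, which meets $B$. Therefore $y^s\in B$. If Step 4(c) follows, then $w^{s+1}\in[w^s,y^s]\subset K$ by convexity. Also, $w^{s+1}$ has positive weight at $x$ by (4) and (7), so $x\in T_{s+1}$. This proves (8) and shows that every $y^s$ lies in $B$. The last of them is $z^{k+1}$, so $\|z^{k+1}\|\le r$.

The ratio $r/\|z\|<1$ depends only on the pair $(I_k,i_k)$. Let $\rho$ be its maximum over the finitely many pairs admissible in Step 3, or $0$ if there are none. This gives (5), and subtracting $\|z^*\|\ge\rho\|z^*\|$ gives (6), strictly if $z^*\neq0$.

Finally, $\|z^k\|$ has finitely many possible values. It decreases at every iteration except the idle ones, which leave it unchanged and, by (iii) and Remark 1, are never consecutive. This proves (i). ∎

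**Remark 2.** Since $\|z^k\|=\min_{z\in H_k}\|z\|$, assertion (i) and inequality (6) are the two conclusions of [1, Theorem 1]. The strict form of (6) is what [1] calls better-than-linear convergence.

The proof in [1] uses the positivity of all weights of $z^k$ on $I_k$, although the statement omits this condition. Under it, (iii) shows that (6) holds for every $k$. The condition can be enforced by discarding zero weights from each basis, which affects neither $z^k$ nor the proof above. Without it, (6) holds exactly at the iterations that are not idle. Example 1 below shows that idle iterations do occur, so this exception cannot be removed.

The proof of the theorem of [1] is now complete. As a supplement, we make the factor in (6) explicit for the usual greedy choice of $i_k$. Let $N\ge2$, let $D$ be the diameter of $X$, and let $\sigma>0$ be the least distance between two disjoint subsimplices. This is the facial distance of [10], which equals the pyramidal width of [7]. The calculation below follows the line search estimates of those papers. Inequality (5) makes it applicable regardless of how many vertices are deleted.

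**Corollary.** *Let $\kappa=\sigma^2/D^2$. If $i_k$ minimizes $z^kx^i$ and iteration $k$ is not idle, then*

$$\|z^{k+1}\|^2-\|z^*\|^2\le(1-\kappa)(\|z^k\|^2-\|z^*\|^2), \tag{9}$$

*and (6) holds with $1-\kappa/2$ in place of $\rho$.*

**Proof.** Write $z=z^k$, $x=x^{i_k}$, and $e=z-z^*\neq0$. Split the differences between the weights of $z$ and $z^*$ into positive and negative ones. This gives $e=\tau(a-b)$, where $0<\tau\le1$, $a\in S_k$, and $a$, $b$ lie in disjoint subsimplices. Hence $\|e\|\ge\tau\sigma$. By (2) and the choice of $x$, we also have $ze=\tau z(z-b)\le\tau z(z-x)$. Since $\kappa\tau\le1$, inequality (5) yields

$$
\begin{aligned}
\|z^{k+1}\|^2&\le\|z+\kappa\tau(x-z)\|^2\le\|z\|^2-2\kappa\,ze+\kappa\tau^2\sigma^2\\
&\le\|z\|^2-\kappa(2ze-\|e\|^2)=\|z\|^2-\kappa(\|z\|^2-\|z^*\|^2).
\end{aligned}
$$

This is (9). The second assertion follows from

$$\|z\|-\|z^{k+1}\|\ge\frac{\|z\|^2-\|z^{k+1}\|^2}{2\|z\|}\ge\frac{\kappa(\|z\|^2-\|z^*\|^2)}{2\|z\|}\ge\frac\kappa2(\|z\|-\|z^*\|).\qquad∎$$

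## 5. NUMERICAL EXAMPLES

Both examples are planar and can be checked by hand.

**Example 1** (*an idle iteration*). Take $x^1=(1,1)$, $x^2=(0,1)$, $x^3=(2,0)$, and $I_0=\{1\}$. Every choice in Step 3 is forced. Iteration $0$ gives $I_1=\{1,2\}$ and $z^1=x^2$, which has zero weight at $x^1$. At iteration $1$ the vertex $x^3$ enters, and

$$y^0=0=-2x^1+2x^2+x^3.$$

The weight at $x^1$ is negative, so $\mu_0=0$, $I_2=\{2\}$, and $z^2=z^1$. The next iteration reaches $z^3=z^*=(2/5,4/5)$. Since $\|z^2\|=\|z^1\|>\|z^*\|$, inequality (6) fails at $k=1$ for every $\rho<1$. The statement printed in [1] therefore needs the qualification made in Remark 2.

**Example 2** (*the role of the shadow*). Replace $x^2$ by $(-\varepsilon,1)$, where $0<\varepsilon\le1/5$, and take $I_0=\{1,2\}$. Then $z^0=(0,1)\in\operatorname{ri}S_0$, the vertex $x^3$ enters, and $r=2/\sqrt5$. One finds

$$\mu_0=\frac{\varepsilon}{2+\varepsilon},\qquad \|w^1\|=\frac2{2+\varepsilon}>r,\qquad \|z^1\|=\frac{2}{\sqrt{(2+\varepsilon)^2+1}}<r.$$

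Thus $w^1$ lies in the shadow of $B$ but outside $B$. As $\varepsilon\to0$, the decrease $\|w^0\|-\|w^1\|$ on which the usual monotonicity argument rests tends to zero, whereas the first inequality in (5) becomes sharp.

## REFERENCES

1. E. A. Nurminskii, "Convergence of the Suitable Affine Subspace Method for Finding the Least Distance to a Simplex," Comput. Math. Math. Phys. **45**, 1915–1922 (2005).
2. P. Wolfe, "Finding the Nearest Point in a Polytope," Math. Program. **11**, 128–149 (1976).
3. J. A. De Loera, J. Haddock, and L. Rademacher, "The Minimum Euclidean-Norm Point in a Convex Polytope: Wolfe's Combinatorial Algorithm Is Exponential," arXiv:1710.02608 (2017).
4. Y. Disser and N. Mosis, "Wolfe's Minimum-Norm-Point Method Generalizes the Simplex Method," arXiv:2611.12680 (2026).
5. D. Chakrabarty, P. Jain, and P. Kothari, "Provable Submodular Minimization Using Wolfe's Algorithm," arXiv:1411.0095 (2014).
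6. C. L. Lawson and R. J. Hanson, *Solving Least Squares Problems* (Prentice-Hall, Englewood Cliffs, 1974).
7. S. Lacoste-Julien and M. Jaggi, "On the Global Linear Convergence of Frank–Wolfe Optimization Variants," arXiv:1511.05932 (2015).
8. S. Fujishige, T. Kitahara, and L. A. Végh, "An Update-and-Stabilize Framework for the Minimum-Norm-Point Problem," arXiv:2211.02560 (2022).
9. B. Kalantari, "Spherical Convex Hull Membership: Complexity and Performance of Geometric and Accelerated Methods," arXiv:2610.20757 (2026).
10. J. Peña and D. Rodríguez, "Polytope Conditioning and Linear Convergence of the Frank–Wolfe Algorithm," arXiv:1512.06142 (2015).
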